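\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\pE}{\widetilde{\mathbb E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cc}{\circledast}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\avg}{avg}

\begin{document}
\title{Sparse Blind Deconvolution under\\ Adversarial Noise and Outliers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A kernel of length $k$ is convolved with a Bernoulli--Gaussian signal of known rate $\theta$ and polynomial length, and an adversary who knows both then alters the result. We give a polynomial-time algorithm that estimates the kernel with no initial guess. If the alteration has relative $\ell^2$ size $\eta$, the error is at most $C\kappa\eta$ plus a sampling term. Here $\kappa$ is the spectral condition number of the kernel, and $C$ depends neither on $k$ nor on $\theta\le 1/2$. For a uniformly random kernel and $\theta\gtrsim(\log k)/k$, the error stays small even when a small constant fraction $\eps$ of the samples is replaced arbitrarily.

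A second stage recovers a uniformly random kernel exactly when $\eta=0$ and $\eps\le c\theta$. It requires $\mathrm{polylog}(k)/k\le\theta\le1/\mathrm{polylog}(k)$ and at most $k/\mathrm{polylog}(k)$ outliers among any $k$ consecutive samples. In this setting exact recovery is impossible once $\eps\ge2\theta$, and the error of our algorithm is then optimal up to a factor $\sqrt{\log k}$. The main tool is a convex program that finds the least kurtotic data set near the observation.
\end{abstract}

\section{Introduction}
In short-and-sparse blind deconvolution one records $y=a_0\cc x_0$, where $a_0$ is a short motif and $x_0$ marks its occurrences, and one seeks both factors. Recordings often contain errors that are large and depend on the signal.

{\bf\em Microscopy}: a change of the probe tip can spoil individual pixels or pieces of a scan line.

{\bf\em Neural recordings}: amplifiers saturate, and unmodeled cells fire together with the cell of interest.

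{\bf\em Image deblurring}: bright pixels are clipped, and the blur varies across the frame.

\medskip
Zhang et al.\ \cite{ZLK} constrained the kernel to the sphere and showed, in an idealized setting, that local minimizers are signed shift truncations of $a_0$. For heavy-tailed noise they suggested an $\ell^p$ loss with a matching constraint. They closed by asking for a robust algorithm that discards noisy entries automatically. The matched choice $p=1$ does not provide one: when $\nm a_1=1$ we have $\nm{a\cc x}_1\le\nm x_1$, so a spike kernel is always a global minimizer \cite{BVG}.

Later work treats a random $x_0$ of rate $\theta$ and noiseless data. For a generic kernel of length $k$, and up to logarithms, \cite{ZKW} finds an approximate shift truncation when $\theta\lesssim k^{-2/3}$, and \cite{KLZW} recovers the kernel exactly when $\theta\lesssim k^{-3/4}$. Sun and Donoho \cite{SD} obtain guarantees that cover adversarial noise, starting from an approximation of the filter. A constant fraction of outliers can be handled when both signals lie in known random subspaces \cite{CDDD}, which is a different model. Robust independent component analysis \cite{KS} tolerates a fraction of corrupted sample vectors. In our problem a sample vector is a window of length at least $k$, so one outlier per $k$ entries can corrupt every sample vector.

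This paper answers the question of \cite{ZLK} for Bernoulli--Gaussian activations, against an adversary who sees $a_0$ and $x_0$.
\begin{itemize}
\item For well-conditioned kernels and any $\theta\le1/2$, a polynomial-time algorithm has error linear in the noise level, with a constant independent of $k$ (Theorem~\ref{thm:stable}). For random kernels and $\theta\gtrsim(\log k)/k$, it tolerates a small constant noise level together with a small constant fraction of outliers (Corollary~\ref{cor:generic}).
\item For random kernels, rates $\theta$ between $\mathrm{polylog}(k)/k$ and $1/\mathrm{polylog}(k)$, and outliers that do not come in dense bursts, the threshold for exact recovery is an outlier fraction of order $\theta$. It is attained in polynomial time (Theorem~\ref{thm:exact} and Proposition~\ref{prop:lower}).
\end{itemize}
We know of no earlier algorithm for this model that has either guarantee without an initial estimate.

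Section 2 states the results, Section 3 describes the algorithm, and Section 4 discusses its limits. The proofs are in the appendices.

We write $\nm\cdot$ for the Euclidean or operator norm, $s_\tau$ for a cyclic shift, and $C_v$ for the circulant matrix with $C_vx=v\cc x$. Short vectors are zero padded when needed, and $\iota$ is the padding operator. We put $\hat v(\omega)=\sum_jv(j)e^{-ij\omega}$. The map $\clip(\cdot,\mu)$ projects each entry onto $[-\mu,\mu]$, and $\mathcal P_{\mathbb S}v=v/\nm v$. The letters $c,C$ and the symbol $\lesssim$ refer to absolute constants.

\section{Corruption and Recoverability}
Let $k\ge2$ and $a_0\in\mathbb S^{k-1}$. Let $x_0\in\R^m$ have independent entries, each standard Gaussian with probability $\theta$ and zero otherwise. Put $R=\sqrt{\theta m}$, the typical norm of $y=a_0\cc x_0$. We observe
\begin{equation}\label{eq:model}
z=y+w+e,\qquad \nm w\le\eta R,\qquad |\supp e|\le\eps m .
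\end{equation}
The noise $w$ and the outliers $e$ may depend arbitrarily on $(a_0,x_0)$, but not on the random choices of the algorithm. The entries of $e$ may have any size.

The kernel is determined at best up to a signed shift. Viewing kernels as sequences on $\mathbb Z$, we set
\[
\dist(b,a_0)=\min_{\sigma=\pm1,\ \tau\in\mathbb Z}\nm{b-\sigma s_\tau a_0}.
\]

\subsection{Stability at Constant Noise Levels}
Fix an accuracy $\zeta\in(0,1/2]$ and let $n=\lceil k/\zeta^2\rceil$. Write $\avg_\omega$ for the average over $\omega\in2\pi\mathbb Z_n/n$, so that $\avg_\omega|\hat a_0|^2=1$. For $0<A_-\le1\le A_+$ define
\[
\Delta_-^2=\avg_\omega\mathbf 1\{|\hat a_0|<A_-\},\qquad
\Delta_+^2=\avg_\omega|\hat a_0|^2\mathbf 1\{|\hat a_0|>A_+\}.
\]

\begin{theorem}\label{thm:stable}
Let $0<\theta\le1/2$, $m\ge(k/\theta\zeta)^C$ and $e=0$. Stage I of Section 3, given $z,k,\theta,\zeta$, runs in time polynomial in $m$. For every $a_0\in\mathbb S^{k-1}$, with probability at least $1-\zeta$, its output $b$ satisfies
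\begin{equation}\label{eq:stable}
\dist(b,a_0)\lesssim A_+\Big(\frac{\eta+\zeta}{A_-}+\Delta_-\Big)+\Delta_+
\end{equation}
for all $A_-,A_+$. In particular, $\dist(b,a_0)\lesssim\kappa(\eta+\zeta)$, where $\kappa=\max|\hat a_0|/\min|\hat a_0|$.

If $\nm{a_0}_\infty^2\le\theta$, outliers with $0<\eps\le1/3$ are also allowed. The same conclusions then hold for the input $\clip(z,\sqrt\theta\log(1/\eps))$, with $\eta$ replaced by $\eta+\sqrt\eps\log(1/\eps)$.
\end{theorem}

The linear dependence on $\eta$ cannot be improved. The kernels $(1,0)$ and $\mathcal P_{\mathbb S}(1,c\eta)$ are both well conditioned, and their observations differ by at most $2c\eta\nm{x_0}$.

A random kernel has large $\kappa$, but only because of a few frequencies. The bound \eqref{eq:stable} therefore remains independent of $k$.

\begin{corollary}\label{cor:generic}
Let $a_0$ be uniform on $\mathbb S^{k-1}$, $9(\log k)/k\le\theta\le1/2$, $m\ge(k/\theta\zeta)^C$ and $0<\eps\le1/3$. With probability at least $0.9-\zeta$, Stage I on the clipped input returns $b$ with
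\[
\dist(b,a_0)\lesssim\big(\eta+\zeta+\sqrt\eps\log(1/\eps)\big)^{1/4}.
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:one}.

\subsection{Exact Recovery and Its Limit}
Put $L=\log m$. We have not tried to optimize the powers of $L$.

\begin{theorem}\label{thm:exact}
There is an absolute constant $c_0>0$ with the following property. Let $a_0$ be uniform on $\mathbb S^{k-1}$, and suppose that
\[
m\ge k^C,\qquad L^{120}/k\le\theta\le L^{-120},\qquad \eta,\eps\le L^{-120}.
\]
Suppose also that any $k$ consecutive samples contain at most $kL^{-120}$ outliers. Given $z,k,\theta,\eta,\eps$ and any $\zeta\in(0,L^{-14}]$, Algorithm~\ref{alg} runs in time polynomial in $m$ and $\log(1/\zeta)$. With probability tending to one as $k\to\infty$, its output satisfies
\[
\dist(b,a_0)\le\zeta+C\eta+
\begin{cases}0,&\eps\le c_0\theta,\\[2pt] C\sqrt{\dfrac{\eps\log k}{\theta k}},&\eps>c_0\theta.\end{cases}
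\]
If $\eta=0$ and $\eps\le c_0\theta$, it also finds the corresponding signed shift of $x_0$ with $\ell^1$ error at most $CL^2\zeta\theta m$.
\end{theorem}

The length $m$ does not depend on $\zeta$. Recovery in the last case is thus exact: on a fixed data set, the iterates converge linearly to the ground truth. The next result shows that the threshold is sharp up to a constant, and that the error above it is sharp up to $\sqrt{\log k}$.

\begin{proposition}\label{prop:lower}
In the setting of Theorem~\ref{thm:exact}, let $\eta=0$, $\eps\ge2\theta$, and $k$ be large. There is an admissible adversary against which every estimator has error at least $c\sqrt{\eps/(\theta k)}$ with probability at least $1/3$.
\end{proposition}

The reason is that changing one entry of the kernel changes only about $\theta m$ samples. Both results are proved in Appendix~\ref{app:three}.

\section{A Two-Stage Algorithm}
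The first stage is global and treats every error as an $\ell^2$ perturbation. The second is local and uses the sparsity of $e$. All convex programs below have semidefinite descriptions of polynomial size. We write them as if solved exactly; the estimates have slack, and polynomially many digits suffice.

\subsection{Stage I: Find a Signed Shift}
\paragraph{Cutting and whitening.}
Cut $z$ and $x_0$ into $M=\lfloor m/n\rfloor$ consecutive pieces $z_i,x_i\in\R^n$. In this stage, convolutions and shifts are cyclic of length $n$. We regard $z_i$ as a perturbation of $a_0\cc x_i$, so that boundary effects become part of the noise.

For an array $V=(v_i)_{i\le M}$ put
\[
V[\omega]=\frac{(\hat v_i(\omega))_{i\le M}}{\sqrt{\theta nM}}\in\mathbb C^M,\qquad
|V|^2=\avg_\omega\nm{V[\omega]}^2=\frac{\sum_i\nm{v_i}^2}{\theta nM}.
\]
Let $Z=(z_i)$ and $X=(x_i)$. Define the whitened array $V$ by $V[\omega]=Z[\omega]/\nm{Z[\omega]}$, with $0/0=0$.

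Let $\mathcal U=\{u\in\R^n:|\hat u|\equiv1\}$. The projection $\Pi$ onto $\mathcal U$ divides each Fourier coefficient by its modulus and sends $0$ to $1$. Put $q=\Pi a_0$. Its shifts $q_j=s_jq$ form an orthonormal basis, and $V$ approximates $V^*=(q\cc x_i)_i$. The normalized fourth cumulant of $q\cc x_i$ is
\[
T_0=\sum_jq_j^{\otimes4},\qquad\nm{T_0}_F=\sqrt n .
\]

\paragraph{The least kurtotic data set.}
The sample cumulant of $V$ can be far from $T_0$, because a perturbation of small energy can add large fourth moments in other directions. However, the map $u\mapsto\ip{T_0}{u^{\otimes4}}$ is convex, and so a small perturbation cannot remove much in the direction of $T_0$. We therefore look near $V$ for the data set whose cumulant has the \emph{smallest} norm.

To make this convex, replace the $i$-th data point by a linear functional $\pE_i$ on polynomials of degree at most four in $u\in\R^n$. We require $\pE_i1=1$ and $\pE_if^2\ge0$ for every $f$ of degree at most two. Let $G$ be the fourth moment tensor of a standard Gaussian vector, and solve
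\begin{equation}\label{eq:sdp}
\min_{(\pE_i)}\ \frac{\nm T_F}{\sqrt n}+22\,|U-V|,\qquad
T=\frac{\frac1M\sum_i\pE_iu^{\otimes4}-\theta^2G}{3\theta(1-\theta)},\quad U=(\pE_iu)_i .
\end{equation}
Pseudo-expectations over cleaned data also appear in \cite{KS}. There most points stay fixed, whereas here all of them may move.

\begin{lemma}\label{lem:sdp}
On the event of Lemma~\ref{lem:ev1}, if $|V-V^*|\le\nu$ and $\zeta\le\nu\le1$, the solution of \eqref{eq:sdp} satisfies $\nm{T-T_0}_F^2\lesssim\nu n$.
\end{lemma}

\paragraph{Rounding and refinement.}
We round by Gaussian contraction, following \cite{MSS,SS}. Let $T'$ be the Euclidean projection of $T$ onto the symmetric tensors whose $n\times n^3$ unfolding has operator norm at most one. Draw $n^C\log(2/\zeta)$ standard Gaussian $n\times n$ matrices $\Gamma$. For each, apply $\Pi$ to a top unit eigenvector of $T'(\cdot,\cdot,\Gamma)$. Keep the candidate $u$ that maximizes $\ip{T'}{\sum_j(s_ju)^{\otimes4}}$.

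Then perform $\lceil\log_2(1/\zeta)\rceil$ steps of a shift-invariant form of FastICA \cite{Hyv}:
\begin{equation}\label{eq:ica}
u\leftarrow\Pi F(u),\qquad F(u)=\frac1{\theta nM}\sum_iC_{\psi(C_u^Tv_i)}^Tv_i .
\end{equation}
Here $\psi(t)=c_\theta t-\sin t$ acts entrywise, and $c_\theta=1-\theta+\theta e^{-1/2}$.

\begin{lemma}\label{lem:round}
If, in addition, $\nu\le c$, then with probability at least $1-\zeta/2$ the final $u$ is within $C\nu$ of some $\pm q_j$.
\end{lemma}

Finally, form the vector in $\R^n$ with Fourier coefficients $\nm{Z[\omega]}\hat u(\omega)$. Find its cyclic window of length $k$ with the most energy, and extend the window by $k$ entries on each side. The output $b\in\mathbb S^{3k-1}$ is the normalized restriction to this window.

\subsection{Stage II: Remove the Outliers}
As in \cite{ZLK,KLZW}, we work on a larger sphere and decrease the sparsity penalty geometrically. We add an outlier variable, which amounts to using a Huber loss.

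One obstacle remains. An iterate that is accurate in $\ell^2$ can be entirely wrong on a narrow frequency band, so it need not inherit the restricted isometry property of $a_0$. We overcome this by bounding the spectrum of the activation signal. With $\alpha=3\sqrt{(\log k)/k}$ and $\iota:\R^{3k}\to\R^m$, define the convex sets
\[
\mathcal X=\{x:\nm{C_x\iota}\le(1+\tfrac1k)R,\ \nm x_\infty\le L\},\qquad
\mathcal A=\{b\in\R^{3k}:\nm b_\infty\le\alpha,\ \nm{C_b}\le L\}.
\]
Let $c_1$ be a small absolute constant, $c_0=c_1^4$ and $\bar\eps=\max(\eps,c_0\theta)$. Given $b$ and an error bound $\delta$, put $\lambda=L^2\delta$ and $\mu=c_1\delta\sqrt{\theta/\bar\eps}$, and compute
\begin{align}
(x^+,e^+)&\in\operatorname*{argmin}_{x'\in\mathcal X,\ e'}\ \tfrac12\nm{z-b\cc x'-e'}^2+\lambda\nm{x'}_1+\mu\nm{e'}_1,\label{eq:xstep}\\
b^+&=\mathcal P_{\mathbb S}\mathcal P_{\mathcal A}\mathcal P_{\mathbb S}\big[b+R^{-2}\iota^TC_{x^+}^T(z-b\cc x^+-e^+)\big].\label{eq:astep}
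\end{align}
This halves the error bound until it reaches
\[
\delta_*=\eta/c_1+c_1^{-2}\alpha\sqrt{\eps/\theta}\;\mathbf 1\{\eps>c_0\theta\}.
\]

\begin{lemma}\label{lem:contract}
Assume the hypotheses of Theorem~\ref{thm:exact} and the events of Lemmas~\ref{lem:kernel} and~\ref{lem:ev2}, with $k$ large. Let $a\in\R^{3k}$ be a signed shift of $a_0$, and let $\delta=2^{-j}L^{-14}\ge\delta_*$ for an integer $j\ge0$. If $b\in2\mathcal A$ is a unit vector with $\nm{b-a}\le\delta$, then $b^+\in2\mathcal A$ and $\nm{b^+-a}\le\delta/2$.

Moreover $\nm{x^+-x}_1\lesssim L^2\delta\theta m$, where $x$ is the signed shift of $x_0$ with $y=a\cc x$.
\end{lemma}

\begin{algorithm}[h]
\caption{Robust sparse blind deconvolution}\label{alg}
\begin{algorithmic}[1]
\State Run Stage I with accuracy $L^{-60}$ on $\clip(z,120\sqrt\theta\log L)$ to obtain $b$.
\State Set $b\gets\mathcal P_{\mathbb S}\mathcal P_{\mathcal A}b$ and $\delta\gets L^{-14}$.
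\While{$\delta\ge\max(\delta_*,\zeta)$}
\State Compute \eqref{eq:xstep} and \eqref{eq:astep}. Set $b\gets b^+$ and $\delta\gets\delta/2$.
\EndWhile
\State Return $b$ and the last $x^+$, if any.
\end{algorithmic}
\end{algorithm}

\section{Discussions}
For well-conditioned or random kernels, adversarial noise of small constant relative size does not prevent efficient blind deconvolution, however long the kernel is. Overlap between copies of the kernel helps against outliers: both the threshold $\eps\asymp\theta$ and the error above it improve as $\theta$ grows.

The results have several limits. The polynomials and logarithmic powers are large, so the algorithm is not practical as stated, and we report no experiments. We treat one-dimensional Bernoulli--Gaussian activations with known $\theta$. At constant $\theta$, or with dense bursts of outliers, we prove stability but not exact recovery. Finally, Proposition~\ref{prop:lower} places its outliers according to $x_0$. When their locations are independent of $x_0$, exact recovery may be possible well beyond $\eps\asymp\theta$.

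\appendix
\section{Notations and Good Events}
We often use the inequality
\begin{equation}\label{eq:normalize}
\big\|p/\nm p-p'/\nm{p'}\big\|\le2\nm{p-p'}/\nm{p'}.
\end{equation}
The next three lemmas collect the properties of the random data that the analysis needs. None involves $w$ or $e$. They are proved in Appendix~\ref{app:aux}.

For Stage I and a unit vector $\beta\in\R^n$, put
\[
\Psi(\beta)=\frac1{\theta nM}\sum_iC_{\psi(C_\beta^Tx_i)}^Tx_i .
\]

\begin{lemma}\label{lem:ev1}
If $\theta\le1/2$ and $m\ge(k/\theta\zeta)^C$, the following hold with probability at least $1-\zeta/2$.
\begin{enumerate}
\item[(a)] For all $\omega$, $\big|\nm{X[\omega]}-1\big|\le\zeta$ and $\nm{\psi(X)[\omega]}\le3$.
\item[(b)] $\sum_{i,j}x_i(j)^6\le16\theta nM$. The tensor $T^*$ obtained in \eqref{eq:sdp} by letting $\pE_i$ be evaluation at $q\cc x_i$ satisfies $\nm{T^*-T_0}_F\le\zeta\sqrt n$.
\item[(c)] The pieces $y_i$ of $y$ satisfy $|(y_i-a_0\cc x_i)_i|\le2\zeta$.
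\item[(d)] $\sup_{\nm\beta=1}\nm{\Psi(\beta)-\E\Psi(\beta)}\le\zeta$.
\item[(e)] If $\nm{a_0}_\infty^2\le\theta$, then $\nm{y-\clip(y,\sqrt\theta\log(1/\eps))}^2\le(11\eps+\zeta^2)R^2$.
\end{enumerate}
\end{lemma}

For Stage II put $\gamma=L^{-6}$ and $s=\lceil kL^{-18}\rceil$. Partition $\mathbb Z_m$ into intervals $B$, called blocks, of length between $k$ and $2k$. We write $v_B$ for $v$ with the entries outside $B$ set to zero.

\begin{lemma}\label{lem:kernel}
In the setting of Theorem~\ref{thm:exact}, the following hold with probability $1-o(1)$.
\begin{enumerate}
\item[(a)] $\nm{a_0}_\infty\le\alpha$ and $\sup_\omega|\hat a_0|\le L$. On the grid used by Algorithm~\ref{alg}, $\Delta_-^2\le L^{-33}$ for $A_-=L^{-34}$.
\item[(b)] If $g,h$ are $s$-sparse and each is supported in an interval of length $2k$, then
\[
|\ip{a_0\cc g}{a_0\cc h}-\ip gh|\le\gamma\nm g\nm h,\qquad|\ip{a_0\cc g}h|\le\gamma\nm g\nm h .
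\]
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:ev2}
In the same setting, write $x=x_0$ and $S=\supp x$. The following hold with probability $1-o(1)$, simultaneously for all $\beta$ supported in $(-3k,3k)$.
\begin{enumerate}
\item[(a)] $\nm x_\infty\le L$. Every block has $|S\cap B|\le4\theta k$ and $\nm{C_{x_B}}\le L\sqrt{\theta k}$.
\item[(b)] All but at most $8k$ blocks satisfy $\nm{\beta\cc x_B}_\infty\le5L(\sqrt\theta\nm\beta+\nm\beta_\infty)$.
\item[(c)] For every $\lambda=2^{-j}L^{-12}$, $j\ge0$, the vectors $\chi=\clip(x,\lambda)$ and $x^\lambda=x-\chi$ satisfy
\begin{gather*}
\big|\nm{\beta\cc x}-R\nm\beta\big|\le\tfrac1kR\nm\beta,\qquad
\nm{\beta\cc x^\lambda}\le(1+\tfrac1k)R\nm\beta,\qquad
\nm{\beta\cc\chi}\le2\lambda R\nm\beta,\\
\nm{\beta\cc x}_4^4+\lambda^{-4}\nm{\beta\cc\chi}_4^4\lesssim m(\theta^2\nm\beta^4+\theta\nm\beta_4^4),\\
\nm{(\beta\cc x)_S}^2\lesssim R^2(\beta(0)^2+\theta\nm\beta^2),\\
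\nm{\iota^TC_{x^\lambda}^TC_\chi\iota-\vartheta R^2I}\le\lambda R^2/k\quad\text{for some }\vartheta=\vartheta(\lambda)\ge0 .
\end{gather*}
\end{enumerate}
\end{lemma}

The last two lemmas remain true after a signed shift of $a_0$ or $x_0$, if the blocks are shifted along with $x_0$.

\section{Proof of Theorem \ref{thm:stable}}\label{app:one}
\begin{proof}[Proof of Lemma~\ref{lem:sdp}]
Put $r=|U-V|$. Comparison with the feasible point of Lemma~\ref{lem:ev1}(b) gives
\begin{equation}\label{eq:upper}
\nm T_F/\sqrt n+22r\le1+23\nu .
\end{equation}
For a bound in the other direction, use the identity
\[
t^4-\xi^4-4\xi^3(t-\xi)=(t^2-\xi^2)^2+2\xi^2(t-\xi)^2 .
\]
Take $t=\ip{q_j}u$ and $\xi=x_i(j)=\ip{q_j}{q\cc x_i}$. The right side is a sum of squares of polynomials of degree at most two, so $\pE_i$ of it is nonnegative. Sum over $i,j$, and use Cauchy--Schwarz and the orthonormality of the $q_j$:
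\[
\frac{\ip{T-T^*}{T_0}}n\ge-\frac{4\sqrt{16\theta nM}\sqrt{\theta nM}\,|U-V^*|}{3\theta(1-\theta)nM}\ge-11(r+\nu).
\]
Hence $\ip T{T_0}/n\ge1-12\nu-11r$. The left side is at most $\nm T_F/\sqrt n$, so \eqref{eq:upper} gives $11r\le35\nu$. Therefore
\[
\nm{T-T_0}_F^2/n\le(1+23\nu)^2-2(1-47\nu)+1\lesssim\nu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
\textbf{Rounding.} The set onto which $T$ is projected is convex and contains $T_0$. Thus $D=T'-T_0$ has $\nm D_F^2\lesssim\nu n$. The matrices $q_jq_j^T$ are orthonormal, so $\nm{D(\cdot,\cdot,q_jq_j^T)}_F\lesssim\sqrt\nu$ for some $j$.

Write $\Gamma=gq_jq_j^T+\Gamma_\perp$, where $g$ is standard Gaussian and independent of $\Gamma_\perp$. For symmetric $n\times n$ matrices $A_l$ and independent standard Gaussians $g_l$, one has $\E\nm{\sum g_lA_l}\le(2\nm{\sum A_l^2}\log2n)^{1/2}$ \cite{Tro}. For the slices of $T'$, the sum $\sum A_l^2$ is the Gram matrix of the unfolding. By Jensen's inequality,
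\[
\E\nm{T'(\cdot,\cdot,\Gamma_\perp)}\le\E\nm{T'(\cdot,\cdot,\Gamma)}\le\sqrt{2\log2n}.
\]
Fix a small constant $\rho$. With probability at least $n^{-C/\rho^2}$, we have $\nm{T'(\cdot,\cdot,\Gamma_\perp)}\le2\sqrt{2\log2n}\le\rho g$. This happens in some trial with probability at least $1-\zeta/2$. In that trial
\[
\nm{g^{-1}T'(\cdot,\cdot,\Gamma)-q_jq_j^T}\le\rho':=\rho+C\sqrt\nu ,
\]
so the top eigenvector $u'$ has $\ip{u'}{q_j}^2\ge1-2\rho'$. The projection $\Pi$ at most doubles the distance to $\pm q_j$. The resulting candidate therefore has $\ip u{q_j}^4\ge1-C\rho'$.

For any $u\in\mathcal U$, the shifts of $u$ are orthonormal, and so
\[
\frac1n\Big\langle T',\sum_l(s_lu)^{\otimes4}\Big\rangle=\sum_l\ip u{q_l}^4+O(\sqrt\nu).
\]
Since $\sum_l\ip u{q_l}^4\le\max_l\ip u{q_l}^2$, the selected candidate is within $C\sqrt{\rho'}$ of some $\pm q_l$. This is below any prescribed constant $r_0$ when $\rho$ and $c$ are small.

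\textbf{The clean update.} The map $F$ commutes with signed shifts, so we may assume $r=\nm{u-q}\le r_0$. Write $u=q\cc\beta$. Then $\nm\beta=1$, $\beta_0=1-r^2/2$ and $\sum_{j\ne0}\beta_j^2\le r^2$. With $V^*$ in place of $V$, the update would be $F^*=q\cc\Psi(\beta)$.

Differentiating $\E\cos\ip\beta{x_i}=\prod_l(1-\theta+\theta e^{-\beta_l^2/2})$ gives
\[
\E\Psi(\beta)_j=\beta_j\Big(c_\theta-e^{-\beta_j^2/2}\prod_{l\ne j}(1-\theta+\theta e^{-\beta_l^2/2})\Big).
\]
For $j\ne0$ the bracket is $O(r^2)$. For $j=0$ it is $h_0+O(r^2)$, where $h_0=(1-\theta)(1-e^{-1/2})\ge0.19$. By Lemma~\ref{lem:ev1}(d), $\nm{F^*-h_0q}\lesssim r^2+\nu$.

\textbf{The effect of noise.} Put $W=(C_u^Tv_i)_i$ and $W^*=(C_\beta^Tx_i)_i$. Then $|W-W^*|\le\nu$ and $|W^*-X|\le2r$. The Fourier coefficient of $F(u)-F^*$ at $\omega$ is
\begin{multline*}
\ip{(\psi(W)-\psi(W^*))[\omega]}{V[\omega]}+\ip{\psi(X)[\omega]}{(V-V^*)[\omega]}\\
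+\ip{(\psi(W^*)-\psi(X))[\omega]}{(V-V^*)[\omega]}.
\end{multline*}
The function $\psi$ is $2$-Lipschitz and $\nm{V[\omega]}\le1$. So the first two terms have root mean square at most $2\nu$ and $3\nu$, and the third has mean absolute value at most $4r\nu$. Altogether,
\[
\widehat{F(u)}=h_0\hat q+\epsilon_1+\epsilon_2,\qquad\avg_\omega|\epsilon_1|^2\lesssim(r^2+\nu)^2,\qquad\avg_\omega|\epsilon_2|\le4r\nu .
\]
By \eqref{eq:normalize}, $u^+=\Pi F(u)$ satisfies
\[
|\hat u^+-\hat q|^2\lesssim\min\{1,|\epsilon_1|^2+|\epsilon_2|^2\}\le|\epsilon_1|^2+|\epsilon_2|.
\]
Hence $\nm{u^+-q}\le C(r^2+\nu+\sqrt{r\nu})\le r/2+C'\nu$ when $r_0$ is small. For small $\nu$ the iterates stay within $r_0$ of $q$, and the last one is within $C\nu$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
First let $e=0$. By Lemma~\ref{lem:ev1}(c) and $nM\ge m/2$, we have $Z[\omega]=\hat a_0(\omega)X[\omega]+E[\omega]$ with $|E|\le2(\eta+\zeta)$. Where $|\hat a_0|\ge A_-$, inequality \eqref{eq:normalize} gives
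\[
\nm{(V-V^*)[\omega]}\le4\nm{E[\omega]}/A_-+\zeta .
\]
At the other frequencies this norm is at most $3$. Thus $|V-V^*|\le\nu:=C((\eta+\zeta)/A_-+\Delta_-)$.

We may assume that the right side of \eqref{eq:stable} is below a small constant, since $\dist\le2$ always. Then Lemmas~\ref{lem:sdp} and~\ref{lem:round} apply, and after a signed shift $\nm{u-q}\lesssim\nu$. Moreover
\[
\big|\nm{Z[\omega]}\hat u-\hat a_0\big|\le\nm{E[\omega]}+\zeta|\hat a_0|+|\hat a_0||\hat u-\hat q|.
\]
The root mean square of the right side is $\lesssim A_+\nu+\Delta_+$, which we may assume is less than $1/2$.

The estimate then has norm above $1/2$ on the true window of length $k$, and below $1/2$ on every disjoint window. So the selected window meets the true one, and its extension contains the whole signed shift of $a_0$. Restriction does not increase the error, and normalization at most doubles it. This proves \eqref{eq:stable}. Taking $A_-=\min|\hat a_0|$ and $A_+=\max|\hat a_0|$ gives the bound with $\kappa$.

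With outliers, put $t=\sqrt\theta\log(1/\eps)$. Clipping is $1$-Lipschitz, so
\[
\nm{\clip(z,t)-y}\le2t\sqrt{\eps m}+\nm w+\nm{\clip(y,t)-y}.
\]
By Lemma~\ref{lem:ev1}(e), this is $\lesssim(\eta+\zeta+\sqrt\eps\log(1/\eps))R$, and the first part applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
The real and imaginary parts of $\hat a_0(\omega)$ are inner products of $a_0$ with vectors of norm at most $\sqrt k$. One of these vectors has norm at least $\sqrt{k/2}$. The standard density and tail bounds for a coordinate on the sphere give
\begin{equation}\label{eq:spec}
\E\Delta_-^2\lesssim A_-,\qquad\E\Delta_+^2\lesssim e^{-cA_+^2},\qquad\mathbb P(\nm{a_0}_\infty>\alpha)\le2k^{-7/2}.
\end{equation}
Let $\bar\eta=\eta+\zeta+\sqrt\eps\log(1/\eps)$, which we may assume is at most one. Apply Markov's inequality and \eqref{eq:stable} with $A_-=\bar\eta^{2/3}$ and $A_+=\bar\eta^{-1/12}$.
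\end{proof}

\section{Proof of Lemma \ref{lem:contract}}
We measure sparsity block by block, in the spirit of \cite{PSE}. Let $N$ be the matrix indexed by blocks, with $N_{BB'}=1$ when $B$ and $B'$ are at most four positions apart and $N_{BB'}=0$ otherwise. For $h,t\in\R^m$ put
\[
l_B=(\nm{h_B}_1+\nm{t_B}_1)/\sqrt s,\qquad v_B=\nm{h_B}+\nm{t_B}+l_B .
\]
Sort the entries of $h_B$ by magnitude and group them $s$ at a time. This writes $h_B$ as a sum of $s$-sparse vectors whose norms add to at most $\nm{h_B}+\nm{h_B}_1/\sqrt s$, and likewise for $t_B$. For $s$-sparse $g,f$ supported in $B$, Lemma~\ref{lem:kernel}(b) therefore gives
\begin{equation}\label{eq:local}
|\ip{a\cc g}{a\cc h}-\ip gh|+|\ip{a\cc g}t|+|\ip f{a\cc h}|\le\gamma(\nm g+\nm f)(Nv)_B .
\end{equation}

\begin{lemma}\label{lem:nsp}
For all $h,t$ and all nonnegative weights $\pi=(\pi_B)$,
\[
\ip\pi{Nv}\lesssim\nm\pi\,\nm{a\cc h+t}+\nm\pi_\infty(\nm h_1+\nm t_1)/\sqrt s .
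\]
\end{lemma}
\begin{proof}
Put $J_B=\nm{(a\cc h+t)_B}$. Let $g,f$ keep the $s$ largest entries of $h_B,t_B$. Then $\nm{a\cc g+f}\le2(\nm g+\nm f)$. Pairing $a\cc g+f$ with $a\cc h+t$ and using \eqref{eq:local}, we get
\[
\nm g^2+\nm f^2\le(\nm g+\nm f)\big(2(NJ)_B+\gamma(Nv)_B\big).
\]
The norms of the discarded parts add to at most $l_B$. Hence $v\le4NJ+2l+2\gamma Nv$ entrywise, and so $v\le\sum_{j\ge0}(2\gamma N)^j(4NJ+2l)$. The claim follows because $N$ has norm at most $9$ on both $\ell^1$ and $\ell^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:contract}]
Implicit constants do not depend on $c_1\le1$, and $k$ is large in terms of $c_1$. Put $d=b-a\in3\mathcal A$. Note that $\eta\le\delta$, $\mu\le\lambda\le\gamma^2$ and $1/k\le\gamma^2$.

\textbf{Exceptional blocks.} Let $\beta=C_a^Td$ and $\beta'=C_d^Td$. Since $a$ and $b$ are unit vectors, $|\beta(0)|=\nm d^2/2$. Also
\[
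\nm\beta\le L\delta,\qquad\nm\beta_\infty\le\delta,\qquad\nm{\beta'}\le3L\delta,\qquad\nm{\beta'}_\infty\le\delta^2 .
\]
Write $x=x_{\rm g}+x_{\rm b}$, where $x_{\rm b}$ is the part of $x$ on the at most $16k$ blocks that violate Lemma~\ref{lem:ev2}(b) for $\beta$ or $\beta'$. Then $\nm{x_{\rm b}}_1\le32k^2L\le R/(kL)$. Each output position depends on $O(1)$ blocks, so
\begin{equation}\label{eq:sup}
\nm{\beta\cc x_{\rm g}}_\infty\lesssim\lambda/L,\qquad\nm{\beta'\cc x_{\rm g}}_\infty\lesssim\gamma^2\lambda .
\end{equation}
By Lemma~\ref{lem:ev2}(c), also $\nm{d\cc x_{\rm b}}+\nm{d\cc\chi}\lesssim\gamma^2R\nm d$.

\textbf{A competitor.} Define
\[
p=a\cc\chi-d\cc x_{\rm g},\quad u=\clip(e+p,\mu),\quad e^\lambda=e+p-u,\quad w'=w-d\cc(x_{\rm b}-\chi).
\]
Then $x^\lambda\in\mathcal X$ and $z-b\cc x^\lambda-e^\lambda=u+w'$. Let $\Omega=\supp e\cup\{|p|>\mu/2\}$, and put
\begin{gather*}
h=x^+-x^\lambda,\qquad t=e^+-e^\lambda,\qquad g=b\cc h+t,\qquad Q=\nm g^2+\delta^2R^2,\\
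H=\lambda\nm h_1+\mu\nm t_1,\qquad H_0=\lambda\nm{h_{S^c}}_1+\mu\nm{t_{\Omega^c}}_1 .
\end{gather*}
The vector $\chi$ is a subgradient of $\lambda\nm\cdot_1$ at $x^\lambda$, and both vanish off $S$. The vector $u$ is a subgradient of $\mu\nm\cdot_1$ at $e^\lambda$, and off $\Omega$ we have $e^\lambda=0$ and $|u|\le\mu/2$. Comparing objective values in \eqref{eq:xstep} gives
\begin{equation}\label{eq:basic}
\tfrac12\nm g^2+\tfrac12H_0\le\ip{w'}g+\ip u{b\cc h}-\ip\chi h .
\end{equation}

\textbf{The product of the two errors.} This is where the constraint $\mathcal X$ enters. Since $x_{\rm g}+h=x^+-(x_{\rm b}-\chi)$, we have
\[
\nm{d\cc(x_{\rm g}+h)}\le(1+C\gamma^2)R\nm d,\qquad\nm{d\cc x_{\rm g}}\ge(1-C\gamma^2)R\nm d .
\]
With \eqref{eq:sup}, this gives
\begin{equation}\label{eq:dh}
\nm{d\cc h}^2=\nm{d\cc(x_{\rm g}+h)}^2-\nm{d\cc x_{\rm g}}^2-2\ip{\beta'\cc x_{\rm g}}h\lesssim\gamma^2(\delta^2R^2+H).
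\end{equation}
In particular $\nm{a\cc h+t}\lesssim\sqrt Q+\gamma\sqrt H$.

\textbf{Errors on the supports.} Take $\pi_B=\lambda\sqrt{\theta k}+\mu|B\cap\supp e|^{1/2}$. The global and local bounds on the outliers give
\[
\nm\pi\lesssim\lambda R,\qquad\frac{\nm\pi_\infty}{\mu\sqrt s}\le c_1^{-1}L^{11}\sqrt{\bar\eps}+2L^{-51}\le\gamma .
\]
By Lemmas~\ref{lem:kernel}(b) and~\ref{lem:ev2}(a), $\nm{\chi_B}+\nm{p_B}\lesssim\lambda\sqrt{\theta k}$. Hence $\mu|\Omega\cap B|^{1/2}\lesssim\pi_B$, and so $|\Omega\cap B|\le s$. The vector $f=u-p$ is supported on $\Omega$ and has $\nm{f_B}\lesssim\pi_B$. It follows that $\nm u\lesssim\lambda R$.

By Cauchy--Schwarz in each block, $H\le H_0+C\ip\pi{Nv}$. By Lemma~\ref{lem:nsp},
\[
\ip\pi{Nv}\lesssim\lambda R(\sqrt Q+\gamma\sqrt H)+\gamma H\lesssim L^2Q+L^{-4}H .
\]
Together these give
\begin{equation}\label{eq:H}
H+\ip\pi{Nv}\lesssim H_0+L^2Q .
\end{equation}

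\textbf{The right side of \eqref{eq:basic}.} We have
\[
\ip u{b\cc h}-\ip\chi h=\big[\ip{a\cc\chi+f}{a\cc h}-\ip\chi h\big]-\ip{\beta\cc x_{\rm g}}h+\ip u{d\cc h}.
\]
By \eqref{eq:local}, summed over blocks, the bracket is $\lesssim\gamma\ip\pi{Nv}$.

By \eqref{eq:sup}, the part of the second term off $S$ is $\lesssim H_0/L$. For the part on $S$, use the weights $\pi'_B=\nm{(\beta\cc x_{\rm g})_{S\cap B}}\lesssim\pi_B$. Lemma~\ref{lem:ev2}(c) gives
\[
\nm{\pi'}\lesssim\delta R(\delta+L\sqrt\theta+1/k)\lesssim\gamma\delta R .
\]
By Lemma~\ref{lem:nsp}, this part is at most $\ip{\pi'}{Nv}\lesssim\gamma(Q+H)$.

By \eqref{eq:dh}, the third term is $\lesssim\lambda R\gamma(\delta R+\sqrt H)\lesssim L^{-4}(Q+H)$. Finally, $\nm{w'}\le\eta R+C\gamma^2\delta R$.

Inserting these bounds and \eqref{eq:H} into \eqref{eq:basic} gives $\nm g^2+H_0\lesssim H_0/L+Q/L^2+\eta R\nm g$. Therefore
\begin{equation}\label{e:decoded}
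\nm g\lesssim(\eta+\delta/L)R,\qquad H\lesssim L^2\delta^2R^2,\qquad\nm{d\cc h}\lesssim L^{-5}\delta R .
\end{equation}
In particular $\nm{x^+-x}_1\le H/\lambda+\nm\chi_1\lesssim L^2\delta\theta m$, as claimed.

\textbf{The kernel update.} Let $K=C_{x^+}\iota/R$, so that $\nm K\le1+1/k$. The residual in \eqref{eq:astep} equals
\[
u+w'-g=a\cc\chi-RKd+(d\cc h+f+w-g).
\]
The vector in brackets in \eqref{eq:astep} is therefore
\[
\tilde b=a+(I-K^TK)d+R^{-1}K^T(a\cc\chi)+R^{-1}K^T(d\cc h+f+w-g).
\]
We treat the three corrections in turn.

First, $x^+=x-\chi+h$ and \eqref{e:decoded} give $\nm{Kd}\ge\nm d-CL^{-5}\delta$. Hence
\[
\nm{(I-K^TK)d}^2\le\nm d^2-(2-\nm K^2)\nm{Kd}^2\lesssim L^{-5}\delta^2 .
\]

Second, split $x^+=x^\lambda+h$ in $R^{-1}K^T(a\cc\chi)$. By Lemma~\ref{lem:ev2}(c), $x^\lambda$ contributes $\vartheta a+O(\lambda/k)$. For a unit vector $d'\in\R^{3k}$,
\[
|\ip{d'\cc h}{a\cc\chi}|=|\ip h{(C_{d'}^Ta)\cc\chi}|\le2L\lambda R\nm h .
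\]
Since $\nm h^2\le2LH/\lambda\lesssim L\delta R^2$, the contribution of $h$ has norm $\lesssim L^{7/2}\delta^{3/2}\le\delta/L$.

Third, it remains to bound $f$. Using $(|\xi|-\mu)_+\le\xi^2/\mu$, we have
\[
\nm f\le2\mu\sqrt{\eps m}+\nm{p-\clip(p,\mu)}\le2c_1\delta R+\nm{d\cc x_{\rm b}}+\nm{a\cc\chi-d\cc x}_4^2/\mu .
\]
Here $\nm a_4^4\le\alpha^2\le\theta$ and $\nm d_4^2\le3\delta\min(\delta,\alpha)$. By the fourth moment bound in Lemma~\ref{lem:ev2}(c), the last term is
\[
\lesssim c_1^{-1}R\big(L^4\delta\sqrt{\bar\eps}+\sqrt{\bar\eps/\theta}\,\min(\delta,\alpha)\big).
\]

Collecting the three estimates,
\[
\nm{\tilde b-(1+\vartheta)a}\lesssim c_1\delta+\delta/L+\eta+c_1^{-1}\sqrt{\bar\eps/\theta}\,\min(\delta,\alpha).
\]
If $\eps\le c_0\theta$, the last term is at most $c_1\delta$ because $c_0=c_1^4$. Otherwise it is at most $c_1\delta$ because $\delta\ge\delta_*$. Also $\eta\le c_1\delta$. The two normalizations in \eqref{eq:astep} at most double the error each, and $\mathcal P_{\mathcal A}$ does not increase it. Thus $\nm{b^+-a}\le Cc_1\delta\le\delta/2$ for small $c_1$. The last normalization multiplies by at most two, so $b^+\in2\mathcal A$.
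\end{proof}

\section{Proofs of Theorem \ref{thm:exact} and Proposition \ref{prop:lower}}\label{app:three}
\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Apply Theorem~\ref{thm:stable} with accuracy $L^{-60}$, outlier fraction $L^{-120}$, $A_-=L^{-34}$ and $A_+=L$. Its hypotheses hold because $L^{120}\le k$, $m\ge k^C$ and $\alpha^2\le\theta$. By Lemma~\ref{lem:kernel}(a), the error is
\[
\lesssim L\big(L^{-26}\log L+L^{-33/2}\big)=o(L^{-14}).
\]
The proof of that theorem shows that the approximated signed shift $a$ lies entirely in $\R^{3k}$. So the initial $b$ of Stage II satisfies the hypotheses on $b$ in Lemma~\ref{lem:contract} with $\delta=L^{-14}$.

By induction, $\nm{b-a}\le\delta$ throughout. The loop ends after $O(\log(1/\zeta))$ steps with $\delta<\max(\delta_*,\zeta)$, which is the stated bound. If $\delta_*=0$, the last step uses $\delta<2\zeta$, and the bound on $x^+$ follows.
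\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $j=\lfloor\eps/2\theta\rfloor$, so that $1\le j=o(k)$. Let $a_0'$ be $a_0$ with its first $j$ entries negated. This map is an involution that preserves the uniform measure.

The vector $(a_0'-a_0)\cc x_0$ is supported in $S+\{0,\dots,j-1\}$. By Chernoff's bound, with probability $1-o(1)$ every interval of length $k+j$ contains at most $2\theta k$ points of $S$. This vector then has at most $\eps k$ nonzeros in every window of length $k$, so it is an admissible $e$. On this event the adversary adds it if $a_0(0)<0$. In all other cases the adversary does nothing.

The equally likely kernels $a_0$ and $a_0'$ now give the same $z$. Conditionally on $x_0$ and on the pair $\{a_0,a_0'\}$, any estimator errs by at least $\dist(a_0',a_0)/2$ with probability at least $1/2$.

With probability at least $3/4$ we have $c\sqrt{j/k}\le\nm{a_0-a_0'}\le1/4$. By Lemma~\ref{lem:kernel}(b), all other signed shifts of $a_0$ are at distance at least one from $a_0'$. All these events hold together with probability at least $2/3$ for large $k$.
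\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}
\begin{proof}[Proof of Lemma~\ref{lem:ev1}]
For (a) and (b), we have $\E\nm{X[\omega]}^2=1$, $\E\nm{\psi(X)[\omega]}^2\le4$, $\E x_i(j)^6=15\theta$ and $\E T^*=T_0$. For (c), the vector $y_i-a_0\cc x_i$ has fewer than $k$ nonzero entries, each of second moment at most $2\theta$. So the squared quantity in (c) has mean at most $2\zeta^2$.

Each of these polynomially many quantities is an average of $M$ terms whose second moments are polynomial in $n/\theta$. The terms are independent, except for neighboring terms in (c). Chebyshev's inequality gives (a)--(c).

For (d), the $j$-th coordinate of $\theta\Psi(\beta)$ is the average over $l\in\mathbb Z_n$ of
\[
\frac1M\sum_i\psi(\ip\beta{s_{-l}x_i})\,x_i(l+j).
\]
Let $\sigma_i$ be independent random signs. By symmetrization and the contraction principle \cite[Theorem 4.12]{LT}, the expected supremum over unit $\beta$ of the deviation of this average is at most
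\[
8\,\E\Big\|\frac1M\sum_i\sigma_i|x_i(l+j)|\,x_i\Big\|\le8\sqrt{3n/M}.
\]
Markov's inequality gives (d).

For (e), the bound $e^{t/2}-1\le t$ on $[0,1]$ shows that
\begin{equation}\label{eq:mgf}
\E e^{\pm\ip\beta{x_0}}\le e^{\theta\nm\beta^2}\qquad\text{whenever }\nm\beta_\infty\le1 .
\end{equation}
Hence $\mathbb P(|y(j)|>t\sqrt\theta)\le2e^{1-t}$. Integrating, the left side of (e) has mean at most $4e\eps R^2\le11\eps R^2$. Entries of $y$ at distance at least $k$ are independent, so Chebyshev's inequality applies again.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
The bounds on $\nm{a_0}_\infty$ and $\Delta_-$ follow from \eqref{eq:spec}. Each $\hat a_0(\omega)$ is sub-Gaussian with an absolute constant, and $\hat a_0$ is $k^{3/2}$-Lipschitz. A grid of spacing $k^{-2}$ gives $\sup|\hat a_0|\lesssim\sqrt{\log k}$ with probability $1-o(1)$.

In (b), both left sides vanish unless the supports lie in a common interval of length $5k$. We may therefore work in $\mathbb Z_{6k}$. We use two facts from \cite{KMR}, in which $\gamma_2$ is Talagrand's functional.
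\begin{itemize}
\item (Theorem 3.1.) Let $\xi$ be standard Gaussian. Let $\mathcal M$ be a set of matrices with Frobenius norms at most $1$, operator norms at most $D$, and $\gamma_2(\mathcal M,\nm\cdot)\le D$. Then $\E\sup_{A\in\mathcal M}\big|\nm{A\xi}^2-\nm A_F^2\big|\lesssim D+D^2$.
\item (Proof of Theorem 4.1.) The $2s$-sparse unit vectors in $\R^{6k}$, with the metric $\nm{C_g-C_{g'}}$, have $\gamma_2\lesssim\sqrt s\log^2k$.
\end{itemize}
Write $a_0=\xi/\nm\xi$ with $\xi\in\R^k$. Apply these facts to the maps $\xi\mapsto g\cc\xi/\sqrt k$, for which $D\lesssim\sqrt{s/k}\log^2k\lesssim L^{-7}$. By Markov's inequality, with probability $1-O(1/L)$ we have $|\nm{g\cc\xi}^2/k-1|\le\gamma/4$ for all $2s$-sparse unit $g$. This also controls $\nm\xi^2/k$, and polarization gives the first inequality.

For unit $g,h$, the Gaussian process $\ip{g\cc\xi}h/\sqrt k$ has increments of standard deviation at most $(\nm{C_g-C_{g'}}+\nm{C_h-C_{h'}})/\sqrt k$. By generic chaining and the second fact, its supremum over $s$-sparse pairs has mean $\lesssim L^{-7}$. Markov's inequality gives the second inequality.
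\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ev2}]
(a) The bounds on $\nm x_\infty$ and $|S\cap B|$ follow from Gaussian and binomial tails. Given $S$, the real and imaginary parts of each Fourier coefficient of $x_B$ are Gaussian with variance at most $4\theta k$. A union bound over blocks and the $m$ frequencies bounds $\nm{C_{x_B}}$.

(b) Scale $\beta$ so that $\sqrt\theta\nm\beta+\nm\beta_\infty=1$, and round its entries toward zero to multiples of $1/m$. By (a), this changes $\nm{\beta\cc x_B}_\infty$ by at most $L$. There are at most $m^{7k}$ rounded vectors.

For a fixed rounded vector, \eqref{eq:mgf} gives $\mathbb P(\nm{\beta\cc x_B}_\infty>4L)\le m^{-2}$, independently across blocks. The probability that $8k$ blocks fail is at most $m^{8k}m^{-16k}$. A union bound finishes the proof.

(c) With probability $1-o(1)$, every nonzero entry of $x$ exceeds $m^{-2}$ in magnitude. Then $\chi/\lambda=\operatorname{sign}(x)$ for all $\lambda\le m^{-2}$. So it suffices to consider $O(L)$ sequences: $x$, $\mathbf 1_S$, $\operatorname{sign}(x)$, and $\chi/\lambda$ for $\lambda>m^{-2}$.

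Take a product of at most four of these sequences, at lags smaller than $6k$. Its time average has variance $O(k/m)$. By Chebyshev's inequality, all $O(L^4k^4)$ such averages are within $k^{-6}$ of their means with probability $1-o(1)$.

Expand each squared norm, fourth power and matrix entry in (c) in terms of these averages. The means give the stated main terms, because the entries are independent and symmetric, $|x^\lambda|\le|x|$, $|\chi|\le\lambda\mathbf 1_S$ and $x^\lambda\chi\ge0$. The errors are negligible because $\nm\beta_1^2\le6k\nm\beta^2$ and $\theta\ge1/k$.
\end{proof}

\end{document}
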